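# Decay Properties of Restricted Isometry Constants by Rescaling Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blanchard, Cartis and Tanner showed that the restricted isometry constants (RICs) of a matrix need not decay with the sparsity level, and that an RIC below one implies neither $\ell_1$ recovery of 1-sparse vectors nor small coherence. We give short proofs of these results by rescaling columns which, as in their work, are not required to have unit norm. If an underdetermined matrix has its $k$th RIC below one, then sufficiently shrinking one redundant column keeps that RIC below one, pushes the first RIC toward one, and destroys 1-sparse recovery. Appending an orthogonal column of suitable length instead makes the first $k$ RICs exactly equal. The proofs use no polytopes and no measure argument.**

***Index Terms*—Compressed sensing, restricted isometry constants, column scaling, coherence**

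## I. Introduction

Compressed sensing asks when a sparse vector can be found from fewer linear measurements than it has entries. Many of the known guarantees are phrased in terms of the following constants of Candès and Tao [2]. Throughout, matrices are real, $e_j$ is the $j$th standard basis vector, and $\chi^N(k)$ is the set of vectors in $\mathbb{R}^N$ with at most $k$ nonzero entries.

**Definition 1.** For an $n\times N$ matrix $A$ with $n<N$, the *restricted isometry constant* $\delta_k^A$ is the least $\delta\ge 0$ for which

$$\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|\le\delta\|x\|_2^2\quad\text{for all }x\in\chi^N(k).\tag{1}$$

These constants are nondecreasing in $k$. A vector $x$ is a *point of $\ell_1/\ell_0$-equivalence* if it is both the unique sparsest solution of $Az=Ax$ and the unique solution of

$$\min\|z\|_1\quad\text{subject to }Az=Ax.\tag{2}$$

The *coherence* of a matrix with columns $a_1,\dots,a_N$ is

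$$\mu^A:=\max_{i\ne j}|\langle a_i,a_j\rangle|.\tag{3}$$

Small constants guarantee recovery. For example, Cai and Zhang [3] proved that for $r\ge 4/3$, the bound $\delta_{\lceil rk\rceil}^A<\sqrt{1-1/r}$ ensures that (2) recovers every $x\in\chi^N(k)$. They also showed that this threshold is sharp for large $k$, extending the counterexamples of Davies and Gribonval [4] for $r=2$.

Blanchard, Cartis and Tanner [1] studied how little a bound on one constant says about the rest of the matrix. Their four results are Theorems 6, 7, 8 and 10 of [1], listed here in that order.

**Theorem 1.** (Blanchard, Cartis, Tanner [1]) *Let $1\le k<n<N$ and $\epsilon\in(0,1)$. Below, $A$ has size $n\times N$.*

*(a) The bound $\delta_k^A<1$ does not imply that every $x\in\chi^N(1)$ is a point of $\ell_1/\ell_0$-equivalence.*

*(b) Some $A$ has $\delta_1^A,\dots,\delta_k^A\in[1-\epsilon,1)$.*

*(c) If an $(n-1)\times(N-1)$ matrix $B$ has $\delta_k^B<1$, then some $A$ has $\delta_1^A,\dots,\delta_k^A\in[\delta_{k-1}^B,\delta_k^B]$.*

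*(d) Some $A$ has $\delta_k^A<1$ and $\mu^A>1-\epsilon$.*

In [1], parts (a) and (d) are treated by appending a column from the interior of the polytope spanned by the existing columns and their negatives. A measure argument places this column in general position, and norm estimates control its interaction with the others. Part (a) then invokes Donoho's characterization of recovery by neighborly polytopes [5]. Parts (b) and (c) come from a lemma on block diagonal matrices.

Our main simplification is to shrink a column that is already present. This creates no new linear dependence and lengthens no vector, so there is no general position to arrange and no interaction to estimate.

The ingredients are familiar. That column scaling can spoil $\ell_1$ recovery is a standard exercise; see [6, Problem 4] and [7, Ch. 4]. Yi and Tan [8, Theorem 3.6] record that it preserves the asymmetric restricted isometry property. Vandermonde matrices are the usual examples in which any $n$ columns are independent [9, Lemma 2]. For part (c) we keep the block form of [1] and shorten its analysis. We are not aware of an earlier proof of (a) or (d) by rescaling.

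Section II states the results and derives Theorem 1 from them. Section III contains the proofs, which use none of the cited theorems.

## II. Main Results

When $n<N$, some column of an $n\times N$ matrix is a linear combination of the others. Our first theorem describes the effect of shrinking it.

**Theorem 2.** *Let $B$ be an $n\times N$ matrix with $n<N$ and $\delta_k^B<1$. Write one of its columns as $b_j=Bc$ with $c_j=0$. Let $A$ be obtained from $B$ by multiplying this column by $t\in(0,1)$. Then*

$$1-2t^2<\delta_1^A\le\dots\le\delta_k^A<1,\tag{4}$$

*and if $t\|c\|_1<1$, then $e_j$ is not a minimizer of (2) for $x=e_j$.*

A Vandermonde matrix supplies a starting point in every dimension. This gives Theorem 1(a) and (b) with a single matrix, and also covers $k=n$.

**Corollary 3.** *For $1\le n<N$ and $\epsilon\in(0,1)$, there is an $n\times N$ matrix $A$ with $\delta_1^A,\dots,\delta_n^A\in(1-\epsilon,1)$ for which some 1-sparse vector is not a point of $\ell_1/\ell_0$-equivalence.*

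If the rescaled column is instead orthogonal to all the others, the constants can be made equal at a prescribed level.

**Theorem 4.** *Let $B$ be an $(n-1)\times(N-1)$ matrix, and suppose $\delta_k^B\le\delta<1$. Then*

$$A=\begin{bmatrix}B&0\\0&\sqrt{1-\delta}\end{bmatrix}\quad\text{satisfies}\quad\delta_1^A=\dots=\delta_k^A=\delta.$$

The choice $\delta=\delta_k^B$ proves Theorem 1(c), with the interval reduced to a point. The corner entry used in [1] is $\sqrt{1-\delta_{k-1}^B}$. The lemma of [1] could also be applied with our entry, but a direct verification takes only one line of estimates.

The next result is not needed for Theorem 1. It explains why we keep the block form: this form is forced when $k\ge2$ and the interval in part (c) is a single point.

**Proposition 5.** *Let $2\le k\le n<N$, and let $A$ be an $n\times N$ matrix with $\delta_1^A=\delta_k^A=\delta<1$. Up to a permutation of the columns and left multiplication by an orthogonal matrix,*

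$$A=\begin{bmatrix}B&0\\0&\sqrt{1\pm\delta}\end{bmatrix}\quad\text{with}\quad\delta_k^B\le\delta.$$

Finally, shrinking all but two columns of a Vandermonde matrix gives Theorem 1(d). One matrix can in fact witness (a), (b) and (d) together.

**Theorem 6.** *For $2\le n<N$ and $\epsilon\in(0,1)$, there is an $n\times N$ matrix $A$ with $\delta_n^A<1$ and $\mu^A>1-\epsilon$. It can be chosen to have the properties in Corollary 3 as well.*

Theorem 6 also repairs a normalization in the preprint version of [1]. The matrix built there for part (d) has columns of norm at most $1/\sqrt2$, so its coherence in the sense of (3) is at most $1/2$.

## III. Proofs of Main Results

The unit vectors of $\chi^N(k)$ form a compact set, and $\delta_k^A$ is the maximum of $\big|\|Ax\|_2^2-1\big|$ on that set. Therefore

$$\delta_k^A<1\iff 0<\|Ax\|_2^2<2\ \text{ for every unit }x\in\chi^N(k).\tag{5}$$

*Proof of Theorem 2.* Let $x\in\chi^N(k)$ be a unit vector, and let $x'$ be $x$ with its $j$th entry multiplied by $t$. Then $Ax=Bx'$, where $x'\in\chi^N(k)$ and $0<\|x'\|_2\le1$. Applying (5) to $B$ gives $0<\|Ax\|_2^2<2$, so $\delta_k^A<1$. Taking $x=e_j$ in (1) gives $\delta_1^A\ge1-t^2\|b_j\|_2^2>1-2t^2$. Since $c_j=0$,

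$$A(tc)=tBc=tb_j=Ae_j.$$

Thus $tc$ is feasible in (2), and it has smaller $\ell_1$ norm than $e_j$ when $t\|c\|_1<1$. $\square$

To obtain matrices to start from, put $v(s):=(1,s,\dots,s^{n-1})^T$.

**Lemma 7.** *Let $n<N$, and let $A$ have columns $a_j=w_jv(s_j)$, $1\le j\le N$, where the $s_j$ are distinct and the $w_j$ are nonzero. Then any $n$ columns are independent. If moreover $\sum_j\|a_j\|_2^2<2$, then $\delta_n^A<1$.*

*Proof.* Any $n$ of the vectors $v(s_j)$ form an invertible Vandermonde matrix. Hence, for a unit vector $x\in\chi^N(n)$, we have $0<\|Ax\|_2^2\le\sum_j\|a_j\|_2^2$, the upper bound being the Cauchy–Schwarz inequality. Now use (5). $\square$

*Proof of Corollary 3.* For small $w>0$, Lemma 7 shows that $B=w\,[v(1)\ \cdots\ v(N)]$ has $\delta_n^B<1$. Apply Theorem 2 with $k=n$ and $t$ so small that $2t^2<\epsilon$ and $t\|c\|_1<1$. $\square$

The exact equality of the constants comes straight from Definition 1.

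*Proof of Theorem 4.* For $x=(z,\alpha)\in\chi^N(k)$ we have $z\in\chi^{N-1}(k)$, so

$$\big|\|Ax\|_2^2-\|x\|_2^2\big|=\big|\|Bz\|_2^2-\|z\|_2^2-\delta\alpha^2\big|\le\delta\|z\|_2^2+\delta\alpha^2=\delta\|x\|_2^2.$$

Equality holds for the 1-sparse vector $e_N$. Hence $\delta\le\delta_1^A\le\dots\le\delta_k^A\le\delta$. $\square$

*Proof of Proposition 5.* Since $\delta_1^A=\delta$, some column has $\|a_j\|_2^2=1+\sigma\delta>0$ with $\sigma=\pm1$. For $i\ne j$ and real $\tau$, inequality (1) applied to $e_j+\tau e_i$ gives

$$\delta+2\sigma\tau\langle a_i,a_j\rangle+\sigma\tau^2\big(\|a_i\|_2^2-1\big)\le\delta(1+\tau^2).$$

Cancel $\delta$, divide by $|\tau|$, and let $\tau\to0$ from both sides to obtain $\langle a_i,a_j\rangle=0$. Move $a_j$ to the last position, and apply an orthogonal map taking it to a positive multiple of the last basis vector of $\mathbb{R}^n$. This gives the block form without changing the constants. Restricting (1) to vectors with last entry zero gives $\delta_k^B\le\delta$. $\square$

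For large coherence, we let the Vandermonde nodes approach zero.

*Proof of Theorem 6.* Fix $\gamma>0$ with $1-\epsilon<\gamma^2<1$. For $s>0$, let $A$ have columns

$$a_1=\gamma\,v(s),\qquad a_2=\gamma\,v(2s),\qquad a_j=s\,v(js)\quad(3\le j\le N).$$

As $s\to0$, the first two columns tend to $\gamma e_1$ and the others tend to zero. Consequently,

$$\sum_j\|a_j\|_2^2\to2\gamma^2<2\qquad\text{and}\qquad\langle a_1,a_2\rangle\to\gamma^2>1-\epsilon.$$

For small $s$ we therefore have $\mu^A>1-\epsilon$ and, by Lemma 7, $\delta_n^A<1$.

For the last assertion, note that $a_N$ is a combination of the first $n$ columns, which form a basis. Shrink $a_N$ as in Theorem 2, with $t$ sufficiently small. Since $N\ge3$, this leaves $\langle a_1,a_2\rangle$ unchanged. $\square$

## IV. Conclusions

The condition $\delta_k^A<1$ survives the shrinking of any column by a positive factor, whereas $\ell_1$ recovery and the size of $\delta_1^A$ do not. This observation, a Vandermonde matrix and one block diagonal estimate give all four theorems of Blanchard, Cartis and Tanner. The constructions rely on the freedom in [1] to choose column lengths. Matrices with unit-norm columns have $\delta_1^A=0$, and the decay of their higher constants is not addressed here.
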